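# Completeness for Field Knowledge without Paths

Claude

*Autonomous unpublished manuscript*

### A short proof by cyclic copying

**Abstract.** Liang and Wáng axiomatized eight epistemic logics over similarity models with finitely many agents, one for each combination of common, distributed and field knowledge. Their systems are sound, strongly complete in the absence of common knowledge, and weakly complete in its presence. We give a short proof of this theorem that treats all eight systems with one model construction and one Truth Lemma. A state is a maximal consistent set, restricted to the relevant subformulas and paired with an integer modulo a fixed number. The sum of two such integers determines which label an edge may carry. The proof needs neither canonical paths nor a Fischer–Ladner-style closure, and it also yields the finite model property for all eight logics.

## 1 Introduction

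This introduction has two parts. Section 1.1 recalls the theorem and its existing proof. Section 1.2 outlines our proof and names the sources of its ideas.

### 1.1 Group notions of knowledge and their axiomatization

In the framework of Liang and Wáng [8], each of finitely many agents has a set of epistemic abilities, and each pair of states is labeled by the abilities that fail to tell the two apart. A group has *distributed knowledge* of what can be established with the union of its members' abilities, and *field knowledge* of what can be established with their intersection. *Common knowledge* is iterated mutual knowledge, as usual. Adding any selection of these three notions to individual knowledge gives eight logics. The main theorem of [8] provides a sound axiomatic system for each. The four systems without common knowledge are strongly complete, and the other four are weakly complete.

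The difficulty is familiar from modal logics with intersection. Two maximal consistent sets may be related for agent $a$ and for agent $b$, but not for the distributed knowledge of $\{a,b\}$. No single edge label can express this. The classical remedy is to unravel the canonical model into a tree [2]. Wáng and Ågotnes [10] simplified the method by building the tree directly from paths of maximal consistent sets. Zolin [11] has since given a simple completeness proof for logics with intersection modalities, in languages without field or common knowledge.

To our knowledge, the only existing proof of the theorem is the one in [8] and its precursor [7], which follows [10]. It uses a translation or a canonical model for the base logic, three path-based models for distributed and field knowledge, and a further path-based model within a finite closure for common knowledge.

### 1.2 Replacing paths by copies

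In that proof, the paths serve to make each edge answer to a single modality. A finite addition table achieves the same thing. We list the individual, distributed and field knowledge operators as $\Box_0,\dots,\Box_{m-1}$, take $m$ copies of each state, and reserve the edges between copy $i$ and copy $j$ for $\Box_{i+j}$, with addition modulo $m$. The labeling is symmetric because $i+j=j+i$. Every copy has access to every operator because $i+j=k$ can always be solved for $j$.

We also do all syntactic reasoning in maximal consistent sets of the whole language, and restrict to subformulas only when forming states. Auxiliary formulas are then always available and need not be collected in a closure. The table compares the result with the most general construction in [8], the one for all three group notions.

| | Proof in [8] | Present proof |
|---|---|---|
| States | paths of unbounded length | pairs |
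| Edge function | five cases | two cases |
| Formulas tracked | a closure with nine clauses | subformulas |
| Truth Lemma for $K_a$, $D_G$, $F_G$ | separate cases | one case |
| Symmetry of witnesses | secured inside the closure for each witness | inherited from the canonical relations |
| Model for a consistent formula | infinite | finite |

The ingredients have precedents. Separating relations by distributing edges over indexed copies of states is the *copying* technique of Gargov, Passy and Tinchev [3,4], developed further by Vakarelov [9]. Our restriction to subformulas is the smallest filtration [1, Section 2.3]. Its use with an induction principle follows Kozen and Parikh [6] and, most closely, Kikot, Shapirovsky and Zolin [5, Lemma 3.7]. The choice of sets of agents as abilities is taken from [8]. Our contribution is to combine a symmetric form of copying with filtration in a single definition that proves the whole theorem. We assume no result from these works beyond Lindenbaum's Lemma and the Boolean properties of maximal consistent sets.

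Section 2 presents the logics. Section 3 states the axiomatic systems and proves them sound and complete.

## 2 Logics

We recall the languages and semantics of [8], in notation that lets us treat individual, distributed and field knowledge together.

### 2.1 Syntax

Fix a countably infinite set $\mathsf{Prop}$ of propositional variables and a finite nonempty set $\mathsf{Ag}$ of agents, and let $n=|\mathsf{Ag}|$. A *group* is a nonempty subset of $\mathsf{Ag}$. The letters $G$ and $H$ range over groups.

**Definition 2.1 (formal languages).** The language $\mathcal{ELCDF}$ is given by
$$\varphi ::= p \mid \neg\varphi \mid (\varphi\to\varphi) \mid K_a\varphi \mid C_G\varphi \mid D_G\varphi \mid F_G\varphi,$$
where $p\in\mathsf{Prop}$ and $a\in\mathsf{Ag}$. For $\Xi\subseteq\{C,D,F\}$, the language $\mathcal{EL}\Xi$ is the fragment that uses only those group operators whose letter is in $\Xi$.

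The other Boolean connectives and $\bot$ are defined as usual, and $E_G\varphi$ abbreviates $\bigwedge_{a\in G}K_a\varphi$. By a *box* of a language we mean one of its operators $K_a$, $D_G$ or $F_G$. The operators $C_G$ do not count as boxes. Each language has finitely many boxes, and at least one.

### 2.2 Semantics

**Definition 2.2 (similarity models).** A *model* is a tuple $M=(W,A,E,C,\nu)$. It consists of a nonempty set $W$ of states, a set $A$ of abilities, an edge function $E:W\times W\to\wp(A)$, a capability function $C:\mathsf{Ag}\to\wp(A)$ and a valuation $\nu:W\to\wp(\mathsf{Prop})$. For all $s,t\in W$ we require:

- *Positivity:* $E(s,t)=A$ only if $s=t$;
- *Symmetry:* $E(s,t)=E(t,s)$.

We extend any capability function to boxes by
$$C(K_a)=C(a),\qquad C(D_G)=\bigcup_{a\in G}C(a),\qquad C(F_G)=\bigcap_{a\in G}C(a),$$
and write $s\to_\Box t$ for $C(\Box)\subseteq E(s,t)$. There is a *$G$-step* from $s$ to $t$ if $s\to_{K_a}t$ for some $a\in G$.

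**Definition 2.3 (truth).** The Boolean connectives are interpreted classically, and for $\Box$ a box:
$$\begin{array}{lcl}
M,s\models p &\iff& p\in\nu(s),\\
M,s\models\Box\varphi &\iff& M,t\models\varphi \text{ for all } t \text{ with } s\to_\Box t,\\
M,s\models C_G\varphi &\iff& M,s\models E_G^k\varphi \text{ for all } k\geq 1.
\end{array}$$
We write $\Phi\models\varphi$ if, in every model, each state satisfying all of $\Phi$ satisfies $\varphi$.

Thus $C_G\varphi$ holds at $s$ exactly when $\varphi$ holds at all states reachable from $s$ in one or more $G$-steps. The next example shows both the obstacle to a canonical model and the way around it.

**Example 2.4.** Let $\mathsf{Ag}=\{a,b\}$, $A=\{\alpha,\beta\}$, $C(a)=\{\alpha\}$ and $C(b)=\{\beta\}$. Take two states $0$ and $1$ at which all variables are false. Let $E(i,j)$ be $\{\alpha\}$ if $i+j$ is even, and $\{\beta\}$ otherwise. Exchanging the states is an automorphism, so they satisfy the same formulas. One of these is
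$$\neg K_a\bot\wedge\neg K_b\bot\wedge D_{\{a,b\}}\bot .$$
Yet the two states cannot be merged, since this formula has no one-state model.

## 3 Axiomatization

### 3.1 Axiomatic systems

For a box $\Box$, consider the following principles:

- (K) $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$
- (B) $\varphi\to\Box\neg\Box\neg\varphi$
- (N) from $\varphi$ infer $\Box\varphi$

The system $\mathbf{EL}$ consists of all instances of propositional tautologies, modus ponens, and (K), (B) and (N) for each $K_a$. The set $\mathbf C$ consists of:

- (C1) $C_G\varphi\to E_G(\varphi\wedge C_G\varphi)$
- (C2) from $\varphi\to E_G(\varphi\wedge\psi)$ infer $\varphi\to C_G\psi$

The set $\mathbf D$ consists of (K) and (B) for each $D_G$, together with:

- (D1) $D_{\{a\}}\varphi\leftrightarrow K_a\varphi$
- (D2) $D_G\varphi\to D_H\varphi$, for $G\subseteq H$

The set $\mathbf F$ consists of (K), (B) and (N) for each $F_G$, together with:

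- (F1) $F_{\{a\}}\varphi\leftrightarrow K_a\varphi$
- (F2) $F_G\varphi\to F_H\varphi$, for $H\subseteq G$

The system $\mathbf{EL}\Xi$ adds to $\mathbf{EL}$ the sets named in $\Xi$, with all schemes ranging over $\mathcal{EL}\Xi$. These are the eight systems of [8]. Rule (N) for $D_G$ follows from (N) for any $K_a$ with $a\in G$, by (D1) and (D2). Hence *in every system, (K), (B) and (N) are available for every box*.

From now on we fix $\Xi$. Formulas and boxes are those of $\mathcal{EL}\Xi$, and $\vdash$ is derivability in $\mathbf{EL}\Xi$. As usual, $\Phi\vdash\varphi$ means that $\vdash\bigwedge\Phi_0\to\varphi$ for some finite $\Phi_0\subseteq\Phi$, and $\Phi$ is *consistent* if $\Phi\nvdash\bot$.

**Theorem 3.1 (soundness).** *If $\Phi\vdash\varphi$, then $\Phi\models\varphi$.*

*Proof.* It suffices to show that the axioms are valid and the rules preserve validity. Each box is interpreted by a symmetric relation $\to_\Box$, which accounts for (K), (B) and (N). If $C(\Box)\subseteq C(\Box')$ in a model, then $s\to_{\Box'}t$ implies $s\to_\Box t$, so $\Box\varphi\to\Box'\varphi$ is true at every state. This accounts for (D1), (D2), (F1) and (F2).

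Axiom (C1) is immediate from the description of $C_G$ by reachability. If the premise of (C2) is valid and $\varphi$ holds at $s$, then by induction on $k\geq1$, $\varphi\wedge\psi$ holds at every state reached from $s$ in $k$ $G$-steps. So $C_G\psi$ holds at $s$. ∎

### 3.2 Completeness

We first collect the facts we need about the axioms (Section 3.2.1), and then build the model and prove the theorem (Section 3.2.2). Section 3.2.3 concerns the size of the model and is not needed for completeness.

#### 3.2.1 Canonical relations and abilities

The letters $\Gamma$ and $\Delta$ range over maximal consistent sets of formulas. By Lindenbaum's Lemma [1, Section 4.2], every consistent set is contained in one of them. In particular, a formula that belongs to all of them is a theorem. For a box $\Box$, let
$$\Gamma R_\Box\Delta \iff \{\varphi\mid\Box\varphi\in\Gamma\}\subseteq\Delta .$$
The following two facts are standard.

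**Lemma 3.2.** *For every box $\Box$:*

1. *$\Box\varphi\in\Gamma$ iff $\varphi\in\Delta$ for all $\Delta$ with $\Gamma R_\Box\Delta$;*
2. *$R_\Box$ is symmetric.*

*Proof.* (1) The direction from left to right is the definition of $R_\Box$. If the right-hand side holds, then $\{\chi\mid\Box\chi\in\Gamma\}\cup\{\neg\varphi\}$ is inconsistent by Lindenbaum's Lemma. So $\vdash\chi_1\to(\cdots\to(\chi_k\to\varphi))$ for some $\Box\chi_1,\dots,\Box\chi_k\in\Gamma$ with $k\geq0$. By (N) and (K), $\Box\varphi\in\Gamma$.

(2) Let $\Gamma R_\Box\Delta$ and $\varphi\notin\Gamma$. By (B), $\Box\neg\Box\neg\neg\varphi\in\Gamma$, so $\Box\neg\neg\varphi\notin\Delta$. By (1), $\Box\varphi\notin\Delta$. Hence $\Delta R_\Box\Gamma$. ∎

**Definition 3.3 (canonical abilities).** Let $\mathsf A=\wp(\mathsf{Ag})$ and $\mathsf C(a)=\{X\in\mathsf A\mid a\in X\}$.

It follows that $\mathsf C(D_G)=\{X\in\mathsf A\mid X\cap G\neq\emptyset\}$ and $\mathsf C(F_G)=\{X\in\mathsf A\mid G\subseteq X\}$. The next lemma says that the axioms account for every inclusion between these sets.

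**Lemma 3.4.** *For all boxes $\Box$ and $\Box'$:*

1. *$\mathsf C(\Box)$ is neither empty nor equal to $\mathsf A$;*
2. *if $\mathsf C(\Box)\subseteq\mathsf C(\Box')$, then $R_{\Box'}\subseteq R_\Box$.*

*Proof.* (1) We have $\mathsf{Ag}\in\mathsf C(\Box)$ and $\emptyset\notin\mathsf C(\Box)$.

(2) It suffices to derive $\Box\varphi\to\Box'\varphi$ for every $\varphi$. By (D1) we may replace $K_a$ with $D_{\{a\}}$. (If $D\notin\Xi$, read $D_{\{a\}}$ as another name for $K_a$. The instances of (D1) and (D2) used below then involve only singletons and are tautologies.) Four cases remain.

- $\mathsf C(D_G)\subseteq\mathsf C(D_H)$. For each $a\in G$, the set $\{a\}$ meets $H$. So $G\subseteq H$, and (D2) applies.
- $\mathsf C(D_G)\subseteq\mathsf C(F_H)$. For each $a\in G$, the set $\{a\}$ includes $H$. So $G$ and $H$ are the same singleton, and (D1) and (F1) apply.
- $\mathsf C(F_G)\subseteq\mathsf C(F_H)$. Since $G\in\mathsf C(F_G)$, we get $H\subseteq G$, and (F2) applies.
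- $\mathsf C(F_G)\subseteq\mathsf C(D_H)$. Since $G\in\mathsf C(F_G)$, there is some $a\in G\cap H$. Then $\vdash F_G\varphi\to K_a\varphi$ by (F2) and (F1), and $\vdash K_a\varphi\to D_H\varphi$ by (D1) and (D2). ∎

The rest of the completeness proof makes no distinction among the three kinds of boxes.

#### 3.2.2 Proof by a cyclic model

List the boxes as $\Box_0,\dots,\Box_{m-1}$, and regard the subscripts as elements of $\mathbb Z_m$, the integers modulo $m$.

**Definition 3.5 (cyclic model).** Let $\Sigma$ be a set of formulas closed under subformulas. The *cyclic model for $\Sigma$* is $\mathsf M=(\mathsf W,\mathsf A,\mathsf E,\mathsf C,\mathsf v)$, where $\mathsf A$ and $\mathsf C$ are as in Definition 3.3, and:

- $\mathsf W=\{(\Gamma\cap\Sigma,\,i)\mid \Gamma\text{ is maximal consistent and } i\in\mathbb Z_m\}$. We say that $\Gamma$ *represents* the state $(u,i)$ if $\Gamma\cap\Sigma=u$.
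- For states $s=(u,i)$ and $t=(v,j)$,
$$\mathsf E(s,t)=\begin{cases}\mathsf C(\Box_{i+j}), & \text{if } \Gamma R_{\Box_{i+j}}\Delta \text{ for some } \Gamma \text{ representing } s \text{ and } \Delta \text{ representing } t,\\ \emptyset, & \text{otherwise.}\end{cases}$$
- $\mathsf v(u,i)=u\cap\mathsf{Prop}$.

**Lemma 3.6 (standardness).** *The cyclic model is a model.*

*Proof.* By soundness the empty set is consistent, so $\mathsf W\neq\emptyset$. Positivity holds because no edge is labeled $\mathsf A$, by Lemma 3.4(1). Symmetry follows from $i+j=j+i$ and Lemma 3.2(2). ∎

**Lemma 3.7 (Edge Lemma).** *Let $\Box$ be a box and $s\in\mathsf W$.*

1. *If $s\to_\Box t$, then $\Gamma R_\Box\Delta$ for some $\Gamma$ representing $s$ and some $\Delta$ representing $t$.*
2. *If $\Gamma$ represents $s$ and $\Gamma R_\Box\Delta$, then $\Delta$ represents some $t$ with $s\to_\Box t$.*

*Proof.* (1) Since $\emptyset\neq\mathsf C(\Box)\subseteq\mathsf E(s,t)$, the first case in the definition of $\mathsf E$ applies. So there are a box $\Box'$ and representatives $\Gamma$ of $s$ and $\Delta$ of $t$ such that $\mathsf E(s,t)=\mathsf C(\Box')$ and $\Gamma R_{\Box'}\Delta$. By Lemma 3.4(2), $\Gamma R_\Box\Delta$.

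(2) Let $s=(u,i)$ and $\Box=\Box_k$. For $t=(\Delta\cap\Sigma,\,k-i)$ we have $\mathsf E(s,t)=\mathsf C(\Box_k)$. ∎

**Lemma 3.8 (Truth Lemma).** *Let $\Sigma$ be closed under subformulas, and suppose that $\Sigma$ is finite or that no operator $C_G$ occurs in it. Let $\mathsf M$ be the cyclic model for $\Sigma$. For every $\varphi\in\Sigma$, every state $s$ and every $\Gamma$ representing $s$,*
$$\mathsf M,s\models\varphi\iff\varphi\in\Gamma .$$

*Proof.* We use induction on $\varphi$. The atomic and Boolean cases are immediate. Note that all representatives of a state agree on the formulas in $\Sigma$.

*Case $\varphi=\Box\psi$.* Suppose that $\Box\psi\in\Gamma$ and $s\to_\Box t$. Lemma 3.7(1) gives representatives $\Gamma'$ of $s$ and $\Delta$ of $t$ with $\Gamma'R_\Box\Delta$. Since $\Box\psi\in\Sigma$, we have $\Box\psi\in\Gamma'$. So $\psi\in\Delta$, and $\mathsf M,t\models\psi$ by the induction hypothesis. Hence $\mathsf M,s\models\Box\psi$.

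Conversely, suppose that $\mathsf M,s\models\Box\psi$. By Lemma 3.7(2), every $\Delta$ with $\Gamma R_\Box\Delta$ represents a state satisfying $\psi$, and so contains $\psi$ by the induction hypothesis. By Lemma 3.2(1), $\Box\psi\in\Gamma$.

*Case $\varphi=C_G\psi$.* Suppose that $C_G\psi\in\Gamma$. Then $s$ belongs to $S=\{(u,i)\in\mathsf W\mid C_G\psi\in u\}$. Let $t\in S$, $a\in G$ and $t\to_{K_a}t'$. Lemma 3.7(1) gives representatives $\Delta$ of $t$ and $\Delta'$ of $t'$ with $\Delta R_{K_a}\Delta'$. Since $C_G\psi\in\Delta$, axiom (C1) puts both $\psi$ and $C_G\psi$ in $\Delta'$. So $t'\in S$, and $\mathsf M,t'\models\psi$ by the induction hypothesis. Thus every $G$-step from $S$ leads to a state of $S$ that satisfies $\psi$. Hence $\mathsf M,s\models C_G\psi$.

Conversely, suppose that $\mathsf M,s\models C_G\psi$. As $C_G$ occurs in $\Sigma$, the set $\Sigma$ is finite, and we may form
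$$\delta\;=\bigvee_{\substack{(u,i)\in\mathsf W\\ \mathsf M,(u,i)\models C_G\psi}}\Big(\bigwedge_{\chi\in u}\chi\;\wedge\bigwedge_{\chi\in\Sigma\setminus u}\neg\chi\Big).$$
For every maximal consistent set $\Delta$,
$$\delta\in\Delta\iff\Delta\text{ represents some state satisfying }C_G\psi. \tag{$*$}$$

Let $\delta\in\Delta$, and choose a state $t$ as in $(*)$. Let $a\in G$ and $\Delta R_{K_a}\Delta'$. By Lemma 3.7(2), $\Delta'$ represents some $t'$ with $t\to_{K_a}t'$. Since $t$ satisfies $C_G\psi$, the state $t'$ satisfies both $C_G\psi$ and $\psi$. So $\delta\in\Delta'$ by $(*)$, and $\psi\in\Delta'$ by the induction hypothesis. As $a$ and $\Delta'$ were arbitrary, Lemma 3.2(1) gives $E_G(\delta\wedge\psi)\in\Delta$.

The formula $\delta\to E_G(\delta\wedge\psi)$ therefore belongs to every maximal consistent set, and so is a theorem. By (C2), $\vdash\delta\to C_G\psi$. Since $\delta\in\Gamma$ by $(*)$, we conclude that $C_G\psi\in\Gamma$. ∎

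**Theorem 3.9 (completeness).** *Suppose that $C\notin\Xi$ or that $\Phi$ is finite. Then $\Phi\models\varphi$ implies $\Phi\vdash\varphi$. Thus:*

1. *$\mathbf{EL}$, $\mathbf{ELD}$, $\mathbf{ELF}$ and $\mathbf{ELDF}$ are strongly complete;*
2. *$\mathbf{ELC}$, $\mathbf{ELCD}$, $\mathbf{ELCF}$ and $\mathbf{ELCDF}$ are weakly complete.*

*Proof.* If $\Phi\nvdash\varphi$, extend $\Phi\cup\{\neg\varphi\}$ to a maximal consistent set $\Gamma$. Let $\Sigma$ be the set of subformulas of members of $\Phi\cup\{\neg\varphi\}$. It is finite or free of common knowledge. By Lemmas 3.6 and 3.8, the cyclic model for $\Sigma$ is a model in which $(\Gamma\cap\Sigma,0)$ satisfies $\Phi\cup\{\neg\varphi\}$. So $\Phi\not\models\varphi$. ∎

As noted in [8], part (2) cannot be improved to strong completeness. The set $\{K_a^kp\mid k\geq1\}\cup\{\neg C_{\{a\}}p\}$ is unsatisfiable, but it is consistent because each finite subset is satisfiable. To see this, take the natural numbers as states, with $\mathsf A$ and $\mathsf C$ as above. Label consecutive pairs by $\mathsf C(a)$ and all other pairs by $\emptyset$, make $p$ false only at one sufficiently large number, and evaluate at $0$.

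#### 3.2.3 The size of the model

The number of boxes satisfies $m\leq n+2(2^n-1)$, so the construction gives an explicit bound.

**Corollary 3.10 (finite model property).** *In each of the eight logics, a satisfiable formula with $\ell$ subformulas is satisfied in a model with at most $m\cdot2^\ell$ states and $2^n$ abilities.*

*Proof.* By soundness the formula is consistent, so it belongs to some $\Gamma$. Apply Lemma 3.8 to the set $\Sigma$ of its subformulas, and note that $\mathsf W\subseteq\wp(\Sigma)\times\mathbb Z_m$. ∎

When distributed knowledge is present, some maximal consistent sets require a number of copies that is exponential in $n$, whatever construction is used. The following generalization of Example 2.4 is proved in Appendix A.

**Proposition 3.11.** *Let $D\in\Xi$ and $n\geq2$. There is a satisfiable maximal consistent set $\Gamma$ such that any model satisfying $\Gamma$ at some state satisfies it at no fewer than $\binom{n}{\lfloor n/2\rfloor}$ states.*

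## 4 Conclusion

We have proved the soundness and completeness theorem of [8] for all eight systems at once, and obtained the finite model property from the same construction. The interaction of distributed and field knowledge is confined to a comparison of ability sets (Lemma 3.4). The work formerly done by paths is done by one subtraction in $\mathbb Z_m$ (Lemma 3.7).

The construction relies on the fact that similarity models need not be transitive. Neither cyclic copying nor the smallest filtration preserves transitivity in general, so we make no claim about the S4 and S5 logics that the path-based method also covers [10]. It would be interesting to find an equally short argument for field knowledge under positive introspection.

## References

[1] Blackburn, P., M. de Rijke and Y. Venema, *Modal Logic*, Cambridge University Press, 2001.

[2] Fagin, R., J. Y. Halpern and M. Y. Vardi, What can machines know? On the properties of knowledge in distributed systems, *Journal of the ACM* 39 (1992), pp. 328–376.

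[3] Gargov, G. and S. Passy, A note on Boolean modal logic, in: P. Petkov, editor, *Mathematical Logic*, Plenum Press, 1990.

[4] Gargov, G., S. Passy and T. Tinchev, Modal environment for Boolean speculations, in: D. Skordev, editor, *Mathematical Logic and Its Applications*, Plenum Press, 1987.

[5] Kikot, S., I. Shapirovsky and E. Zolin, Completeness of logics with the transitive closure modality and related logics, arXiv:2011.02205, 2020.

[6] Kozen, D. and R. Parikh, An elementary proof of the completeness of PDL, *Theoretical Computer Science* 14 (1981), pp. 113–118.

[7] Liang, X. and Y. N. Wáng, Epistemic logic over similarity graphs: Common, distributed and mutual knowledge, arXiv:2310.00264, 2023.

[8] Liang, X. and Y. N. Wáng, Field knowledge as a dual to distributed knowledge: A characterization by weighted modal logic, in: *Fourth International Workshop on Logics for New-Generation Artificial Intelligence (LNGAI 2024)*, College Publications, 2024, pp. 9–31. arXiv:2407.00687.

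[9] Vakarelov, D., Modal logics for knowledge representation systems, *Theoretical Computer Science* 90 (1991), pp. 433–456.

[10] Wáng, Y. N. and T. Ågotnes, Simpler completeness proofs for modal logics with intersection, arXiv:2004.02120, 2020.

[11] Zolin, E. E., Modal logics with the intersection modality, *Doklady Rossijskoj Akademii Nauk. Matematika, Informatika, Processy Upravleniya* 521 (2025), pp. 107–123.

## Appendix A. Proof of Proposition 3.11

Let $k=\lfloor n/2\rfloor$ and $r=\binom nk$, and list the $k$-element groups as $G_i$ for $i\in\mathbb Z_r$. Let $N$ have domain $\mathbb Z_r$, the abilities and capabilities of Definition 3.3, edges $E(i,j)=\mathsf C(D_{G_{i+j}})$, and all variables false everywhere. The edge function is symmetric and never takes the value $\mathsf A$, so $N$ is a model.

The same labels occur on the edges leaving each state. So for each box, either every state has a successor or none does, and the same holds for $G$-steps. By induction, each formula has the same truth value at all states of $N$. Let $\Gamma$ be the set of formulas true in $N$. It is satisfiable, and it is maximal consistent by soundness. Moreover:

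1. $\neg D_{G_i}\bot\in\Gamma$ for every $i$;
2. $D_H\bot\in\Gamma$ whenever $|H|>k$, because $\mathsf C(D_H)\subseteq\mathsf C(D_{G_i})$ would force $H\subseteq G_i$;
3. $\varphi\in\Gamma$ implies $D_{G_i}\varphi\in\Gamma$ for every $i$.

Now let $s$ satisfy $\Gamma$ in any model. By (1), for each $i$ there is a state $t_i$ with $s\to_{D_{G_i}}t_i$. By (3), each $t_i$ satisfies $\Gamma$. If $t_i=t_j$ for some $i\neq j$, then $s\to_{D_H}t_i$ for $H=G_i\cup G_j$, which contradicts (2). So the $r$ states $t_i$ are distinct. ∎
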